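# Competing with Spectrally Bounded Metrics at a Dimension-Free Rate: Class Balance and the Choice of Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the root-$n$ rate in the metric learning framework of Bian and Tao can be made independent of the dimension $p$. We consider smooth convex Lipschitz losses, instances with bounded fourth moment, and metrics whose spectral norm and threshold are at most a sufficiently large $\alpha$. The minimax excess risk tends to zero uniformly in $p$ if and only if the classes are equally likely and the odd part of the loss is linear on a certain interval. In that case its worst-case order in $n$ is exactly $n^{-1/2}$, which is attained by refitting the metric to each query pair. In every other case the minimax rate is $\min\{1,\alpha\sqrt{p/n}\}$, provided that $p\gtrsim\max\{\alpha^2,(\alpha^2n)^{1/3}\}$. In that range, estimators that return a single metric never beat the slower rate. The two example losses of the framework fall on opposite sides: the log loss admits the dimension-free rate, and the smoothed hinge loss does not.

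## 1 Introduction

Nearest-neighbor rules and clustering methods depend on a metric, which is often learned from class labels in a space of high dimension. Bian and Tao [2011] learn a Mahalanobis metric and a threshold, both bounded by $\alpha$, by minimizing a convex loss over all pairs from $n$ labelled instances. They show that the empirical risk of each fixed metric converges at a root-$n$ rate, with a constant that does not involve the dimension $p$. For the learned metric, the available guarantee under a spectral bound is of order $\sqrt{p/n}$ [Verma and Branson, 2015; Cao *et al.*, 2016]. Verma and Branson also give a matching lower bound for empirical minimization of a truncated margin loss, and Jain *et al.* [2017] give lower bounds for learning from triplets. Known ways to remove the dimension impose other norm constraints [Cao *et al.*, 2016; Kozdoba and Mannor, 2021] or use a low intrinsic dimension of the data [Palias and Kabán, 2023].

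In this paper, we keep the spectral bound, assume only a moment condition on the instances, and ask when *any* estimator achieves a dimension-free excess risk. The answer depends on the class proportions and on the loss $\ell$. We call $\ell$ *canonical* if $\ell(-u)-\ell(u)$ is linear on the interval where both $\ell'(u)$ and $\ell'(-u)$ are negative. For smooth convex Lipschitz losses, large $\alpha$, and $p\gtrsim\max\{\alpha^2,(\alpha^2n)^{1/3}\}$, we obtain the following minimax rates.

| | Any decision function | A single metric |
|---|---|---|
| Balanced classes and canonical loss | $O(\alpha/\sqrt n)$ | $\Theta(\min\{1,\alpha\sqrt{p/n}\})$ |
| All other cases | $\Theta(\min\{1,\alpha\sqrt{p/n}\})$ | $\Theta(\min\{1,\alpha\sqrt{p/n}\})$ |

The first entry holds in every dimension and needs only a second moment. In high dimension its order in $n$ is optimal. For the log loss with two classes, so is its order in $\alpha$.

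We first construct the dimension-free estimator. It uses the factorization of linear-odd losses [Patrini *et al.*, 2016] and the device of adding the unlabelled query to the sample [Vovk, 2001; Forster and Warmuth, 2002]. Leaving the hypothesis class is already known to improve the norm dependence in logistic regression [Foster *et al.*, 2018]. The new ingredient is a cancellation specific to pairs: under class balance, the labels enter the risk only through the class means.

We then prove that both conditions are necessary, by one construction that covers every loss and every class prior under consideration. Finally, we apply the results to the two losses of Bian and Tao.

## 2 Metric Learning with a Convex Loss

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be i.i.d. from a distribution $P$ on $\mathbb R^p\times\{1,\dots,K\}$, where $n\ge3$ and $K\ge2$. The class prior $\pi$ has positive entries. The classes are *balanced* if $\pi$ is uniform. For two independent examples, let $r=1$ if $y=y'$ and $r=-1$ otherwise.

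### 2.1 Minimax Excess Risk

A metric and threshold $\theta=(M,c)$ define the decision function

$$f_\theta(x,x')=c-(x-x')^TM(x-x'),\qquad \theta\in\mathcal Q=\{0\preceq M\preceq\alpha I,\ 0\le c\le\alpha\}.\tag{1}$$

The expected risk, and the empirical risk on the first $N$ examples, are

$$\mathcal R(f)=\mathbb E\,\ell(rf(x,x')),\qquad \hat{\mathcal R}_N(\theta)=\frac1{N(N-1)}\sum_{i\ne j\le N}\ell(r_{ij}f_\theta(x_i,x_j)).\tag{2}$$

Let $\theta^\star$ minimize $\mathcal R(f_\theta)$ over $\mathcal Q$, with value $\mathcal R^\star$. We do not require $\theta^\star$ to be an unconstrained minimizer. Define

$$\mathcal E_{n,p}=\inf_{\hat f}\sup_P\ \big(\mathbb E\,\mathcal R(\hat f)-\mathcal R^\star\big).\tag{3}$$

The supremum is over distributions with prior $\pi$ and $\mathbb E\|x\|^4\le1$. The infimum is over estimators returning any function of $(x,x')$. Restricting it to estimators of the form $f_{\hat\theta}$, $\hat\theta\in\mathcal Q$, defines $\mathcal E^{\rm met}_{n,p}\ge\mathcal E_{n,p}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\ell$ and $\pi$.

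The following assumption is in force throughout.

**Assumption 2.1.** *The loss is nonnegative, convex and differentiable. Its derivative is $L$-Lipschitz and satisfies $|\ell'|\le1$ and $\ell'(0)<0$.*

We record the standard upper bound for comparison [Verma and Branson, 2015; Cao *et al.*, 2016].

**Property 2.2.** $\mathcal E^{\rm met}_{n,p}\lesssim\min\{1,\alpha\sqrt{p/n}\}$.

*Proof.* The choice $\theta=0$ has risk $\ell(0)$. For the empirical minimizer, write $\hat{\mathcal R}_n$ as an average of means over $\lfloor n/2\rfloor$ independent pairs [Hoeffding, 1963]. The function $f_\theta$ is linear in a parameter of Euclidean norm at most $\alpha\sqrt{p+1}$. Its feature vector has second moment $1+\mathbb E\|x-x'\|^4\le17$. Symmetrization and contraction bound the expected excess risk by $2\alpha\sqrt{17(p+1)/\lfloor n/2\rfloor}$. □

### 2.2 Canonical Losses

Let $u_0=\sup\{u:\ell'(u)<0\}\in(0,\infty]$ and $U=(-u_0,u_0)$.

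**Definition 2.3.** *The loss is canonical if, for some constant $\kappa$,*

$$\ell(-u)-\ell(u)=\kappa u\qquad\text{for all }u\in U.\tag{4}$$

Necessarily $\kappa=-2\ell'(0)\in(0,2]$. Condition (4) is the linear-odd condition of Patrini *et al.* [2016], imposed only on $U$.

For a general loss and $u\in U$, put

$$g(u)=-\ell'(u)-\ell'(-u)>0,\qquad q(u)=-\ell'(-u)/g(u).$$

Checking $r=\pm1$ gives

$$r\ell'(ru)=g(u)\big(q(u)-\mathbf 1[r=1]\big).\tag{5}$$

Thus $u$ is an optimal score for a pair that is similar with probability $q(u)$.

Let $H_r(u,h)=\ell(r(u+h))-\ell(ru)-r\ell'(ru)h\ge0$. Call $t\in(0,1)$ *regular* if $t=q(u)$ for some $u\in U$ with

$$\inf_{h\ne0}\frac{H_1(u,h)+H_{-1}(u,h)}{\min\{h^2,|h|\}}>0.\tag{6}$$

**Property 2.4.** *The map $q$ is nondecreasing from $U$ onto $(0,1)$, and $g=G\circ q$ for a continuous positive function $G$. The loss is canonical if and only if $G$ is constant on $(1/2,1)$. Almost every $t\in(0,1)$ is regular.*

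*Proof.* The function $-\ell'(u)$ is positive and nonincreasing on $U$, and tends to zero as $u\to u_0$. When $u_0=\infty$, this limit follows from $\ell\ge0$. The function $-\ell'(-u)$ is positive and nondecreasing. Together with $q(-u)=1-q(u)$, this shows that $q$ is nondecreasing and onto.

If $q(u)=q(u')$, these two monotone functions have the same ratio at $u$ and $u'$. Each therefore takes equal values at the two points, so $G$ is well defined. It is continuous because $q$ and $g$ are continuous and $q$ has compact preimages of compact sets. Condition (4) says that $g$ is constant, and $G(1-t)=G(t)$. This proves the second claim.

For almost every $u$, both $\ell''(u)$ and $\ell''(-u)$ exist. If both vanish, then $q'(u)=0$. The locally Lipschitz function $q$ maps null sets, and the set $\{q'=0\}$, to null sets. Hence almost every $t$ equals $q(u)$ at a point with $\ell''(u)+\ell''(-u)>0$. There $H_1+H_{-1}$ is convex in $h$ and is asymptotic to a positive multiple of $h^2$ at zero, which gives (6). □

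## 3 Dimension-Free Estimation

In this section the loss is canonical.

### 3.1 Refitting the Metric to the Query

We may assume that (4) holds on all of $\mathbb R$. Indeed, if $u_0<\infty$, let $\tilde\ell$ agree with $\ell$ on $[-u_0,u_0]$ and follow its tangent lines outside. Their slopes are $-\kappa$ and $0$, so $\tilde\ell$ satisfies (4) everywhere. Moreover,

$$\ell(\operatorname{clip}u)\le\tilde\ell(u)\le\ell(u),$$

where clip is the projection onto $[-u_0,u_0]$. The excess $\ell$-risk of $\operatorname{clip}f$ is therefore at most the excess $\tilde\ell$-risk of $f$.

With this convention,

$$\ell(rf_\theta)=\ell(-f_\theta)-\kappa\,\mathbf 1[y=y']\big(c-x^TMx-x'^TMx'+2x^TMx'\big).\tag{7}$$

For balanced classes, $\Pr(y'=y\mid x,y)=1/K$. In expectation, labels are thus needed only for the last term in (7).

Let $m=\lfloor n/3\rfloor$. From the last $m$ examples, form

$$\hat\mu=\frac1m\sum_{i>n-m}x_ie_{y_i}^T\in\mathbb R^{p\times K},\qquad\hat B=\hat\mu\hat\mu^T.$$

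For unlabelled points $v_1,\dots,v_N$, define the convex objective

$$F(\theta)=\frac1{N(N-1)}\sum_{i\ne j}\ell(-f_\theta(v_i,v_j))-\frac\kappa K\Big(c-\frac2N\sum_iv_i^TMv_i\Big)-2\kappa\langle M,\hat B\rangle.\tag{8}$$

Let $\hat\theta(v_1,\dots,v_N)$ be its minimizer of least Euclidean norm in $\mathcal Q$. It does not depend on the order of the points. For $m<N\le2m$, the estimator is

$$\hat f_N(x,x')=f_{\hat\theta(x_1,\dots,x_{N-2},x,x')}(x,x').\tag{9}$$

Each query requires one convex program, and different queries may use different metrics.

### 3.2 Convergence of the Excess Risk

The next bound also allows a small imbalance. Put $\beta=\max_k|\pi_k-1/K|$ and $\pi_{\max}=\max_k\pi_k$.

**Theorem 3.1.** *Suppose that $\ell$ is canonical and $\mathbb E\|x\|^2\le1$. For every $p$, every $\alpha>0$ and $m<N\le2m$,*

$$\mathbb E\,\mathcal R(\hat f_N)-\mathcal R^\star\le2\kappa\alpha\Big(11\sqrt{\frac{\pi_{\max}}m}+\frac8m+3\beta\Big).\tag{10}$$

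*Proof.* Evaluate (8) at $x_1,\dots,x_N$, and write $\theta_N=\hat\theta(x_1,\dots,x_N)$. With all indices at most $N$, define

$$\delta_i=\frac1{N-1}\sum_{j\ne i}\mathbf 1[y_j=y_i]-\frac1K,\qquad B_N=\frac1{N(N-1)}\sum_{i\ne j}\mathbf 1[y_i=y_j]\,x_ix_j^T.$$

By (7),

$$F(\theta)-\hat{\mathcal R}_N(\theta)=\frac\kappa N\sum_i\delta_i(c-2x_i^TMx_i)+2\kappa\langle M,B_N-\hat B\rangle.$$

On $\mathcal Q$, this is at most $\kappa\alpha\,\Xi_N$ in absolute value, where

$$\Xi_N=\frac1N\sum_i|\delta_i|(1+2\|x_i\|^2)+2\|B_N-\hat B\|_*$$

and $\|\cdot\|_*$ is the nuclear norm. Consequently,

$$\hat{\mathcal R}_N(\theta_N)\le\hat{\mathcal R}_N(\theta^\star)+2\kappa\alpha\,\Xi_N.\tag{11}$$

We next bound $\Xi_N$. Since $\mathbb E[\delta_i^2\mid z_i]\le\beta^2+\pi_{\max}/m$, its first term has mean at most $3(\beta+\sqrt{\pi_{\max}/m})$.

For the second term, let $\mu=\mathbb E[xe_y^T]$ and $B=\mu\mu^T$. Cauchy–Schwarz in each column gives $\|\mu\|_F^2\le\pi_{\max}$, and independence gives $\mathbb E\|\hat\mu-\mu\|_F^2\le1/m$. Also,

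$$\|\hat B-B\|_*\le2\|\mu\|_F\|\hat\mu-\mu\|_F+\|\hat\mu-\mu\|_F^2.\tag{12}$$

Hence $\mathbb E\|\hat B-B\|_*\le2\sqrt{\pi_{\max}/m}+1/m$. The same bound holds for the analogue $\tilde B$ of $\hat B$ computed from $z_1,\dots,z_N$. Furthermore,

$$\|\tilde B-B_N\|_*=\frac1N\Big\|\frac1N\sum_ix_ix_i^T-B_N\Big\|_*\le\frac2{N^2}\sum_i\|x_i\|^2.\tag{13}$$

Altogether, $\mathbb E\,\Xi_N\le11\sqrt{\pi_{\max}/m}+8/m+3\beta$.

Finally, let $\ell_N=\ell(r_{N-1,N}f_{\theta_N}(x_{N-1},x_N))$. Let $\mathcal G_N$ be generated by $\hat B$, the unordered multiset $\{z_1,\dots,z_N\}$, and $z_{N+1},\dots,z_{2m}$. Then

$$\mathbb E[\ell_N\mid\hat B,z_1,\dots,z_{N-2}]=\mathcal R(\hat f_N),\qquad\mathbb E[\ell_N\mid\mathcal G_N]=\hat{\mathcal R}_N(\theta_N).\tag{14}$$

The first identity follows from (9). The second follows from exchangeability and the symmetry of $\hat\theta$. Taking expectations in (11) now proves (10). □

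A fourth moment gives convergence in mean square, and hence in probability. We use the forward and backward martingale argument of Aden-Ali *et al.* [2023] and Dughmi *et al.* [2024].

**Corollary 3.2.** *Suppose that $\ell$ is canonical, the classes are balanced and $\mathbb E\|x\|^4\le1$. Let $\bar f$ be the average of $\hat f_N$ over the even $N\in(m,2m]$. For an absolute constant $C$,*

$$\mathbb E\big[(\mathcal R(\bar f)-\mathcal R^\star)_+^2\big]\le C\alpha^2/n.$$

*Proof.* By convexity and (11), the excess risk is at most the average of

$$[\mathcal R(\hat f_N)-\ell_N]+[\ell_N-\hat{\mathcal R}_N(\theta_N)]+[\hat{\mathcal R}_N(\theta^\star)-\mathcal R^\star]+2\kappa\alpha\,\Xi_N.$$

Uniformly on $\mathcal Q$, we have $|\ell(rf_\theta)-\ell(0)|\le\alpha(1+\|x-x'\|^2)$, and the right side has $L^2$ norm at most $5\alpha$.

By (14), the first brackets are martingale differences as $N$ increases through even values. The second brackets are martingale differences as $N$ decreases. There are at least $m/2$ terms, so both averages have $L^2$ norm $O(\alpha/\sqrt m)$. The third bracket is a centered U-statistic with variance $O(\alpha^2/m)$.

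Expanding the fourth power of a sum of independent centered matrices gives $\mathbb E\|\hat\mu-\mu\|_F^4\le48/m^2$. The bound on $\mathbb E[\delta_i^2\mid z_i]$, together with (12) and (13), then gives $\|\Xi_N\|_{L^2}=O(1/\sqrt m)$. □

## 4 Lower Bounds

We start from a distribution on two sites and hide many small perturbations in further coordinates. A suitable metric gains from all of them, while an estimator cannot identify them. All distributions in this section are supported in the unit ball.

### 4.1 A Two-Site Reference

Relabel so that class 1 is least likely, and put $v=e_1-\pi$. For $0<a<\pi_1/(1-\pi_1)$ and $0<b<1$, define

$$\nu_1=\pi-av,\quad\nu_2=\pi+bv,\qquad\lambda_1=\frac b{a+b},\quad\lambda_2=\frac a{a+b}.$$

Draw a site $s\in\{1,2\}$ with probability $\lambda_s$, and then draw $y\sim\nu_s$. The label has law $\pi$. Two independent draws at sites $s,s'$ are similar with probability $q_{ss'}=\langle\nu_s,\nu_{s'}\rangle\in(0,1)$. We write $\mathbb E_0$ for expectation over such draws.

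A *reference* consists of $a$, $b$ and scores $u_{11},u_{12}=u_{21},u_{22}\in U$ satisfying two conditions. The first is

$$\rho:=(u_{11}+u_{22})/2-u_{12}>0.$$

The second is that, for some $\eta\in(0,1]$, all $h\in\mathbb R$ and all $(s,s')\ne(1,1)$,

$$\mathbb E_0[H_r(u_{ss'},h)\mid s,s']\ge\eta\min\{h^2,|h|\}.\tag{15}$$

Given a reference, write

$$f_0=u_{ss'},\qquad\mathcal R_0=\mathbb E_0\ell(rf_0),\qquad\dot\ell=r\ell'(rf_0),\qquad\phi(y)=\mathbb E_0[\dot\ell\mid s=2,y].$$

The number $\phi(y)$ is the first-order effect of raising all scores of one example at site 2.

**Lemma 4.1.**

*(A) There is a reference with $q(u_{ss'})=q_{ss'}$, and hence $\mathbb E_0[\dot\ell\mid s,s']=0$. If the classes are unbalanced or the loss is not canonical, it can be chosen with $\phi\not\equiv0$.*

*(B) If the classes are balanced, there is a reference with $u_{11}=u_{22}$, $\mathbb E_0[\dot\ell\mid\mathbf 1[s=s']]=0$ and $\phi\not\equiv0$.*

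*Proof.* The preimage of a null set under a nonconstant rational function is null. By Property 2.4, any such function of $(a,b)$ with values in $(0,1)$ is regular for almost every $(a,b)$. Also, (6) implies (15), because both values of $r$ have positive probability at every pair of sites.

(A) We have $\langle\pi,v\rangle=\pi_1-\|\pi\|^2\le0$, so

$$q_{11}-q_{12}=(a+b)\big(a\|v\|^2-\langle\pi,v\rangle\big)>0,\qquad q_{22}-q_{12}=(a+b)\langle\nu_2,v\rangle.$$

The second difference is positive for every $b$ in the balanced case, and for $b$ near 1 in general. For almost every such $(a,b)$, both $q_{12}$ and $q_{22}$ are regular. Choose $u_{ss'}$ with $q(u_{ss'})=q_{ss'}$, so that (6) holds at $u_{12}$ and $u_{22}$. Monotonicity of $q$ gives $\rho>0$. By (5), $\mathbb E_0[\dot\ell\mid s,s']=0$ and

$$\phi(y)=\sum_s\lambda_sG(q_{s2})\big(q_{s2}-\nu_s(y)\big).$$

Thus $\phi\not\equiv0$ whenever the coordinates of $V=\sum_s\lambda_sG(q_{s2})\nu_s$ are not all equal. This condition is open in $(a,b)$, so it suffices to meet it at one point with $q_{22}>q_{12}$.

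If $\pi$ is not uniform, fix $b$ near 1 and let $a\to0$. Then $V$ tends to a positive multiple of $\pi$, and the condition holds for small $a$.

If $\pi$ is uniform, then $V$ is a multiple of $\pi$ plus

$$\frac{ab}{a+b}\big(G(q_{22})-G(q_{12})\big)v.$$

Here $q_{22}=1/K+b^2(1-1/K)$ ranges over $(1/K,1)$. For a loss that is not canonical, Property 2.4 provides $b$ with $G(q_{22})\ne G(1/K)$. Since $q_{12}\to1/K$ as $a\to0$, the condition again holds for small $a$.

(B) In the balanced case, $q_{12}=1/K-ab\|v\|^2$ and

$$\bar q:=\Pr(r=1\mid s=s')=\frac1K+\frac{2a^2b^2}{a^2+b^2}\|v\|^2.$$

Choose $a\ne b$ with $\bar q$ and $q_{12}$ regular. Let $u_{11}=u_{22}$ and $u_{12}$ be corresponding scores satisfying (6). Then $\rho>0$, and (5) gives the required conditional mean. Finally,

$$\mathbb E_0[\phi(y)\mid s=2]=\lambda_2G(\bar q)(\bar q-q_{22}),$$

which is nonzero because $a\ne b$. □

### 4.2 Hidden Signs

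Fix a reference. Add to $(s,y)$ a uniform index $j\in\{1,\dots,D\}$ and uniform signs $\xi,\omega$, all independent. Call the resulting law $P_0$.

Let $\psi=\psi(s,y)\in[-1,1]$ vanish at $s=1$. For $\sigma\in\{\pm1\}^D$, define

$$\frac{dP_\sigma}{dP_0}=1+\epsilon\,\sigma_j\,\xi\,\psi(s,y).\tag{16}$$

The law of $(s,y,j)$ is unchanged, so the prior is still exactly $\pi$. The sign $\omega$ remains independent of the other variables, and $\mathbb E_\sigma[\xi\mid s,y,j]=\epsilon\sigma_j\psi$.

The instance $x$ will be a fixed function of $(s,j,\xi,\omega)$. As in the method of Assouad [1983], we draw $\sigma$ uniformly. A subscript $\sigma$ denotes risk or expectation under $P_\sigma$.

**Lemma 4.2.** *Let $0<\epsilon\le\eta/6$. Suppose that every possible output $f$ of an estimator satisfies*

$$\mathbb E_0[\dot\ell\,(f-f_0)]=0.\tag{17}$$

*Then, averaging over $\sigma$ and the sample,*

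$$\mathbb E\,\mathcal R_\sigma(\hat f)\ge\mathcal R_0-\frac6\eta\,\epsilon^4\Big(1+\frac nD\Big).\tag{18}$$

*Proof.* Let $Z$ consist of all variables $(s,y,j,\xi,\omega)$ of the $n$ training examples, and put $\tau_j=\mathbb E[\sigma_j\mid Z]$. Pinsker's inequality, independence of the $\sigma_j$, and $\mathrm{KL}(P_\sigma\|P_0)\le\epsilon^2$ give

$$\sum_j\mathbb E\tau_j^2\le2\sum_jI(\sigma_j;Z)\le2I(\sigma;Z)\le2n\epsilon^2.$$

Given $Z$, a fresh pair has density $1+\zeta$ with respect to $P_0\times P_0$, where

$$\zeta=\epsilon\tau_j\xi\psi+\epsilon\tau_{j'}\xi'\psi'+\epsilon^2\,\mathbb E[\sigma_j\sigma_{j'}\mid Z]\,\xi\xi'\psi\psi'.$$

This vanishes at $(s,s')=(1,1)$, and

$$|\zeta|\le\bar\zeta:=\epsilon|\tau_j|+\epsilon|\tau_{j'}|+\epsilon^2\le\eta/2\le1/2.$$

Put $h=\hat f-f_0$ and expand $\ell(r\hat f)=\ell(rf_0)+\dot\ell h+H_r(f_0,h)$. Symmetry of $\xi$ and $\xi'$ gives $\mathbb E_0[\zeta\ell(rf_0)]=0$, and (17) gives $\mathbb E_0[\dot\ell h]=0$. Under $P_0$, the variable $r$ is independent of $h$ given $(s,s')$. Using $|\dot\ell|\le1$, $1+\zeta\ge1/2$ and (15), we obtain

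$$\mathbb E_0[(1+\zeta)\ell(r\hat f)]\ge\mathcal R_0+\mathbb E_0\Big[\mathbf 1[(s,s')\ne(1,1)]\Big(\frac\eta2\min\{h^2,|h|\}-\bar\zeta|h|\Big)\Big].$$

The inner expression is nonnegative for $|h|\ge1$, and is at least $-\bar\zeta^2/(2\eta)$ otherwise. Averaging over $Z$ gives (18), because $\mathbb E\,\mathbb E_0\bar\zeta^2\le3\epsilon^4(1+4n/D)$. □

Both embeddings below use the radii $\gamma_s=(1/2-u_{ss}/\alpha)^{1/2}$. If $|u_{ss}|\le\alpha/4$, then $\gamma_s^2\in[1/4,3/4]$ and

$$f_0=\frac\alpha2(1-\gamma_s^2-\gamma_{s'}^2)-\rho\,\mathbf 1[s\ne s'].\tag{19}$$

### 4.3 Necessity of the Dimension

**Theorem 4.3.** *There are constants $\alpha_0$ and $C_0$, depending only on $\ell$ and $\pi$, with the following property. If*

$$\alpha\ge\alpha_0,\qquad p\ge C_0\max\{\alpha^2,(\alpha^2n)^{1/3}\},\tag{20}$$

*then $\mathcal E^{\rm met}_{n,p}\gtrsim\min\{1,\alpha\sqrt{p/n}\}$. If, in addition, the classes are unbalanced or the loss is not canonical, the same bound holds for $\mathcal E_{n,p}$.*

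*Proof.* For the second claim, take the reference of Lemma 4.1(A) with $\phi\not\equiv0$. The first claim then remains only for balanced classes, where we take the reference of Lemma 4.1(B). Set

$$\alpha_0=\max\{1,\rho,4|u_{11}|,4|u_{22}|\},\qquad\psi(2,y)=\operatorname{sign}\phi(y),$$

and let $\Gamma=\mathbb E_0[\mathbf 1[s=2]\,|\phi(y)|]>0$.

*Step 1: the instances.* Let $k$ and $J$ be positive integers with $2kJ\le p-1$. Split $\mathbb R^{2kJ}$ into $J$ blocks, where block $i$ has orthonormal basis $e_{i1},\dots,e_{ik},e'_{i1},\dots,e'_{ik}$. Let $D=k^2J$, write $j=(i,l,l')$, and put

$$w=\omega\,\frac{e_{il}+\xi e'_{il'}}{\sqrt2},\qquad x=\big(s-\tfrac32,\ \gamma_sw\big).$$

Pad $x$ with zeros to dimension $p$. Then $\|x\|\le1$.

In case (A), every $f$ satisfies (17). In case (B), $\gamma_1=\gamma_2$, and under $P_0$ the vector $w-w'$ is centered and independent of the sites and labels. Hence $\mathbb E_0[f_\theta-f_0\mid s,y,s',y']$ depends only on $\mathbf 1[s=s']$, so every $f_\theta$ satisfies (17). Lemma 4.2 therefore applies in both cases.

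*Step 2: a metric that uses $\sigma$.* Arrange the signs of block $i$ in a $k\times k$ matrix $\Sigma_i$. There is an absolute constant $A$ such that a $k\times k$ matrix of independent uniform signs has operator norm at most $A\sqrt k$ with probability at least $1/2$ [Vershynin, 2018, Theorem 4.4.5]. Let $\chi_i$ indicate this event for $\Sigma_i$, and let $S$ be block diagonal with blocks

$$\chi_i\begin{pmatrix}0&\Sigma_i\\\Sigma_i^T&0\end{pmatrix}.$$

Then $\|S\|\le A\sqrt k$ and $w^TSw=\chi_i\sigma_j\xi$. For $0<\Delta\le\alpha/(2A\sqrt k)$, put

$$W=\frac\alpha2I+\Delta S,\qquad M=\operatorname{diag}(\rho,W,0),\qquad c=\frac\alpha2.$$

This parameter lies in $\mathcal Q$. By (19), the difference $h=f_\theta-f_0$ is

$$h=-\Delta\big(\gamma_s^2\chi_i\sigma_j\xi+\gamma_{s'}^2\chi_{i'}\sigma_{j'}\xi'\big)+2\gamma_s\gamma_{s'}w^TWw'.$$

The last term is uncorrelated with $\dot\ell$ because of $\omega$. With $\bar\chi=J^{-1}\sum_i\chi_i$, (16) gives

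$$\mathbb E_\sigma[\dot\ell h]=-2\Delta\epsilon\,\bar\chi\,\gamma_2^2\,\Gamma.$$

Its average over $\sigma$ is at most $-\Gamma\epsilon\Delta/4$.

Since $\mathbb E_0ww^T=I/(2kJ)$, we have $\mathbb E_0(w^TWw')^2\le\alpha^2/(2kJ)$. The density of a pair under $P_\sigma$ is at most 4, so

$$\mathbb E_\sigma h^2\le8\Delta^2+16\alpha^2/(kJ).$$

Smoothness of the loss now yields

$$\mathbb E\,\mathcal R^\star_\sigma\le\mathcal R_0-\frac{\Gamma\epsilon\Delta}4+4L\Delta^2+\frac{8L\alpha^2}{kJ}.\tag{21}$$

*Step 3: the parameters.* For a small constant $\delta\in(0,1)$, let $C_0=\delta^{-2}$, $c_1=(16L/(A\Gamma))^2$ and

$$\epsilon^2=\delta\min\Big\{1,\alpha\sqrt{\frac pn}\Big\},\quad\Delta=\frac{\Gamma\epsilon}{32L},\quad k=\Big\lfloor\frac{c_1\alpha^2}{\epsilon^2}\Big\rfloor,\quad J=\Big\lfloor\frac{p-1}{2k}\Big\rfloor.$$

This choice meets the constraint on $\Delta$, and (20) gives $\alpha^2/p\le\delta\epsilon^2$. If $\delta\le\min\{c_1,1/(8c_1),\eta^2/36\}$, then $\epsilon\le\eta/6$ and

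$$\frac{c_1\alpha^2}{2\epsilon^2}\le k\le\frac p8,\qquad kJ\ge\frac p4,\qquad\frac{\epsilon^2n}D\le\frac{8\epsilon^4n}{c_1\alpha^2p}\le\frac{8\delta^2}{c_1}.$$

Subtracting (21) from (18), the average excess risk is at least

$$\epsilon^2\Big[\frac{\Gamma^2}{256L}-32L\delta-\frac6\eta\Big(\delta+\frac{8\delta^2}{c_1}\Big)\Big].$$

For sufficiently small $\delta$, depending only on $\ell$ and $\pi$, the bracket is at least $\Gamma^2/(512L)$. □

Inequality (24) of Bian and Tao [2011] would give a dimension-free excess risk for the learned metric. Its derivation uses only that $\theta^\star$ is optimal in $\mathcal Q$, but it applies a variance bound for fixed parameters to a data-dependent minimizer. Theorem 4.3 shows that no estimator returning a metric has such a guarantee against the best point of $\mathcal Q$. Risk consistency for fixed $p$ still holds, by Property 2.2.

### 4.4 Optimality of the Root-$n$ Rate

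**Theorem 4.4.** *Suppose that the classes are balanced. There are constants $\alpha_1$ and $C_1$, depending only on $\ell$ and $K$, such that $\mathcal E_{n,p}\gtrsim\sqrt{\alpha/n}$ whenever $\alpha\ge\alpha_1$, $n\ge\alpha^2$ and $p\ge C_1\alpha\sqrt n$.*

*Proof.* Take a reference with $q(u_{ss'})=q_{ss'}$, so that every $f$ satisfies (17). For large $\alpha$, we have $|u_{ss}|\le\alpha/4$ and $\rho\le\alpha/8$. Put

$$x=\big(\sqrt{2\rho/\alpha}\,(s-1),\ \gamma_s\xi e_j\big)\in\mathbb R^{1+D},\qquad M=\frac\alpha2\begin{pmatrix}1&\sigma^T/\sqrt D\\\sigma/\sqrt D&I\end{pmatrix},\qquad c=\frac\alpha2.$$

Then $\|x\|\le1$ and $\theta\in\mathcal Q$. With $\Delta=\sqrt{2\rho\alpha/D}$, identity (19) gives $f_\theta-f_0=h_1+h_2$, where

$$h_1=-\Delta(s-s')(\gamma_s\xi\sigma_j-\gamma_{s'}\xi'\sigma_{j'}),\qquad h_2=\alpha\gamma_s\gamma_{s'}\xi\xi'\,\mathbf 1[j=j'].$$

Here $|h_1|\le2\Delta$ and $\mathbb E_\sigma|h_2|\le\alpha/D=\Delta^2/(2\rho)$.

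Choose $\psi(2,y)=\operatorname{sign}(q_{12}-\nu_1(y))$. By (5) and (16),

$$\mathbb E_\sigma[\dot\ell h_1]=-2\gamma_2\Gamma'\epsilon\Delta,\qquad\Gamma'=\lambda_1\lambda_2G(q_{12})\sum_y\nu_2(y)\,|q_{12}-\nu_1(y)|.$$

We have $\Gamma'>0$ because $\nu_1$ is not uniform. Applying smoothness to $h_1$ and the Lipschitz bound to $h_2$ gives

$$\mathcal R^\star_\sigma\le\mathcal R_0-\Gamma'\epsilon\Delta+\Big(2L+\frac1{2\rho}\Big)\Delta^2.$$

Set $\epsilon=A'\Delta$ with $A'=(2+2L+1/(2\rho))/\Gamma'$. Then $\mathcal R^\star_\sigma\le\mathcal R_0-2\Delta^2$.

Now take $D=\lceil\delta^{-1}\sqrt{2\rho\alpha n}\,\rceil$. Since $2\rho\alpha\le n$, we have $\Delta^2\le\delta$ and $\Delta^2n/D\le\delta^2$. For small $\delta$, Lemma 4.2 applies, and its error term is at most

$$6\eta^{-1}A'^4(\delta+\delta^2)\Delta^2\le\Delta^2.$$

Hence, for all $p\ge D+1$,

$$\mathcal E_{n,p}\ge\Delta^2\ge\frac\delta2\sqrt{\frac{2\rho\alpha}n}.\tag{22}$$

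The constant $\delta$ depends only on $L$ and on positive lower bounds for $\rho$, $\eta$ and $\Gamma'$. Finally, $D+1=O(\delta^{-1}\alpha\sqrt n)$. □

Property 2.2 and Theorems 3.1, 4.3 and 4.4 give the characterization.

**Corollary 4.5.** *Fix a loss satisfying Assumption 2.1, a prior $\pi$, and a sufficiently large $\alpha$.*

1. *$\sup_p\mathcal E_{n,p}\to0$ as $n\to\infty$ if and only if the classes are balanced and the loss is canonical. In that case it has exact order $n^{-1/2}$.*
2. *In every other case, $\mathcal E_{n,p}\asymp\min\{1,\alpha\sqrt{p/n}\}$ in the range (20).*
3. *In all cases, $\mathcal E^{\rm met}_{n,p}\asymp\min\{1,\alpha\sqrt{p/n}\}$ in the range (20).*

## 5 Example Losses

### 5.1 The Log Loss

For $\ell(u)=\ln(1+e^{-u})$, we have $U=\mathbb R$ and $\ell(-u)-\ell(u)=u$. The loss is canonical, and with two classes the dependence on $\alpha$ in Theorem 3.1 is also sharp.

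**Corollary 5.1.** *For the log loss and two balanced classes, there is an absolute constant $C$ such that $\mathcal E_{n,p}\asymp\alpha/\sqrt n$ whenever $\alpha\ge32$, $n\ge\alpha^2$ and $p\ge C\alpha\sqrt n$.*

*Proof.* Here $G\equiv1$ and $q(u)=(1+\tanh(u/2))/2$. In the proof of Theorem 4.4, take $b=1/2$ and $a^2=\tanh(\alpha/16)$. Then

$$u_{11}=\alpha/8,\qquad u_{22}=\ln(5/3),\qquad-\ln3<u_{12}<0,$$

so $\alpha/16\le\rho\le\alpha/8$. Since $a\in(1/2,1)$ and $\ell''>0$, both $\eta$ and $\Gamma'$ can be bounded below by absolute constants. The lower bound follows from (22), and the upper bound from (10). □

### 5.2 The Smoothed Hinge Loss

The smoothed hinge loss [Rennie, 2005] equals $1/2-u$ for $u<0$ and $(1-u)_+^2/2$ for $u\ge0$. Here $U=(-1,1)$, and

$$\ell(-u)-\ell(u)=2u-u^2/2\qquad(0\le u<1).$$

This loss is not canonical. By Theorem 4.3, for large $\alpha$ and $p\ge C_0\max\{\alpha^2,n\}$, every estimator has worst-case excess risk bounded away from zero, even with balanced classes.

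The obstruction comes from the particular smoothing. The modified Huber loss [Zhang, 2004], scaled to equal $-u$ for $u<-1$ and $(1-u)_+^2/4$ otherwise, also has a Lipschitz gradient. It satisfies (4) with $\kappa=1$, so it admits the dimension-free rate on balanced classes.

## 6 Conclusion

We have determined, for smooth convex Lipschitz losses and a sufficiently large spectral bound, when the best metric can be matched at a dimension-free rate. This is possible exactly for balanced classes and canonical losses, and it cannot be done by returning a single metric. Otherwise the empirical minimizer of Bian and Tao already attains the optimal order $\alpha\sqrt{p/n}$, whenever this is at most one and (20) holds. The constants in our lower bounds depend on the loss and the prior. The sharp rate for nearly balanced classes, and the rates outside the range (20), are not determined here.
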